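# THE INFORMATION IN ADDITIONAL OBSERVATIONS OF UNLABELLED SPECIES

Claude

*Autonomous unpublished manuscript*

A sample of unlabelled species is summarized by its frequencies of frequencies. We prove that such samples of sizes $n$ and $n+m$ are asymptotically equivalent in Le Cam's sense, uniformly over all populations, if and only if $m=o(n^{5/6})$. For $m\ge 9\sqrt{n\log n}$ the deficiency has the exact order $\min(1,m/n^{5/6})$, attained by an urn run on a smoothed Turing formula. We also find the threshold under Pareto envelopes. Below the threshold, estimators of sample coverage transfer between sample sizes, up to errors negligible on the scale of the Poisson standard error plus $1/n$.

*Key words and phrases.* Sample coverage, Turing's formula, deficiency, sample amplification, Poisson approximation.

**1. Introduction.** Individuals are drawn independently from a population in which species $i$ has probability $p_i$, where $\mathbf p=(p_i,i\ge1)$ is unknown. Write $X_i(n)$ for the count of species $i$ among the first $n$ draws, and put

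$$F_j(n)=\sum_i I\{X_i(n)=j\},\qquad Q_n=\sum_i p_iI\{X_i(n)=0\}.\tag{1.1}$$

The sample coverage is $1-Q_n$. When the names of the species are arbitrary, the data reduce to the *spectrum* $\mathbf F(n)=(F_j(n),j\ge1)$, and we may take $p_1\ge p_2\ge\cdots$.

Turing's formula, published by Good [4], estimates the total probability of the species seen $r$ times by $(r+1)F_{r+1}(n)/n$. For $r=0$, Esty [3] gave a sufficient condition for asymptotic normality. Zhang and Zhang [14] found a necessary and sufficient one when $\limsup EF_1(n)/n<1$, with $\mathbf p$ free to vary with $n$. The error then has scale $s_n/n$, where

$$s_n^2=\sum_i np_i(1+np_i)e^{-np_i}.\tag{1.2}$$

A central step in [14] shows that a change of order $\sqrt n$ in the sample size hardly affects this error, provided $s_n^2$ is $o(n)$ and bounded away from zero. The application in [14] uses $Q_n$ to judge whether a library has been sampled deeply enough. Both point to a question about the data rather than about one estimator: how many further observations are needed before the sample can say anything new?

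Le Cam's deficiency makes the question precise. For experiments $\mathcal A=(A_{\mathbf p})$ and $\mathcal B=(B_{\mathbf p})$,

$$\delta(\mathcal A,\mathcal B)=\inf_{\mathsf T}\sup_{\mathbf p}\|\mathsf TA_{\mathbf p}-B_{\mathbf p}\|_{TV},\tag{1.3}$$

where $\mathsf T$ ranges over randomizations not depending on $\mathbf p$. For losses in $[0,1]$, it bounds the risk that can be saved by observing $\mathcal B$ in place of $\mathcal A$.

Le Cam [9], Mammen [11] and Low and Zhou [10] studied additional i.i.d. observations under dimension or smoothness conditions. For labelled samples from $M$ categories, Axelrod et al. [1, 2] showed that the critical number is $n/\sqrt M$. This gives nothing when $M$ is unrestricted. For unlabelled species, the closest results concern a single further draw. Following Orlitsky and Suresh [12], Han, Niles-Weed, Shen and Wu [8] bounded its Kullback–Leibler regret by $Cn^{-2/3}\log^{14}(nM)$ under Poisson sampling. Adding up one-step errors of that size would stop near $m=n^{2/3}$.

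We show that the critical number for spectra is $n^{5/6}$, with no logarithmic factor and no condition on the population. We know of no earlier determination of this threshold. Section 2 contains the theorems and their proofs, and Section 3 gives examples. Four lemmas are proved in the Appendix.

**2. Main results and proofs.**

2.1. *Main results.* Let $N_t$ be a unit rate Poisson process independent of the draws. Let $\mathcal M_n$ and $\mathcal N_t$ be the experiments of observing $\mathbf F(n)$ and $\mathbf F(N_t)$. For $a,b\ge1$ define

$$\mathcal P_{a,b}=\{\mathbf p:\ p_i\le ai^{-b}\ \ \forall i\},\qquad \kappa_n=n^{1-1/(2b+4)}.\tag{2.1}$$

Since the $p_i$ are ordered, $\mathcal P_{1,1}$ *contains every population*, and in that case $\kappa_n=n^{5/6}$. The positive constants $c,C$ may change from line to line. They are absolute, except in Theorems 1 and 2 and their proofs, where they may depend on $a$ and $b$.

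THEOREM 1. *Let the parameter space be $\mathcal P_{a,b}$, with $a,b\ge1$ fixed. For integers $m=m(n)\ge0$,*

$$\delta(\mathcal M_n,\mathcal M_{n+m})\to0\quad\text{if and only if}\quad m/\kappa_n\to0.\tag{2.2}$$

*The deficiency tends to one if $m/\kappa_n\to\infty$. Moreover, for large $n$ and all $m\ge9\sqrt{n\log n}$,*

$$c\min(1,m/\kappa_n)\le\delta(\mathcal M_n,\mathcal M_{n+m})\le C\min(1,m/\kappa_n).\tag{2.3}$$

*For Poisson sampling, large $t$ and all $h\ge1$,*

$$c\min(1,h/\kappa_t)\le\delta(\mathcal N_t,\mathcal N_{t+h})\le C\min(1,h/\kappa_t).\tag{2.4}$$

COROLLARY 1. *Over all populations, $\delta(\mathcal M_n,\mathcal N_n)+\delta(\mathcal N_n,\mathcal M_n)=O(n^{-1/3}\sqrt{\log n})$.*

REMARK 1. Subsampling gives $\delta(\mathcal M_{n+m},\mathcal M_n)=0$, so (2.2) characterizes asymptotic equivalence. The threshold describes the class as a whole. A particular decision problem may be insensitive to more than $\kappa_n$ observations.

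REMARK 2. The bounds are uniform in $\mathbf p$, so they cover triangular arrays. This includes arrays with $EF_1(n)/n\to1$, for which the Poisson approximation of [14] fails. By convexity, the upper bounds also hold when $\mathbf p$ is drawn from any prior on the class.

Deficiency concerns decisions about $\mathbf p$. The coverage is random and changes with the sample size, so it needs a separate statement.

THEOREM 2. *Fix $a,b\ge1$ and let $m=o(\kappa_n)$. Let $\nu$ and $\nu'$ be any two of the sample sizes $n$, $n+m$ and $N_n$. There are numbers $\varepsilon_n\to0$ with the following property. For any real statistics $(S,T)$ of $\mathbf F(\nu)$ there are randomized statistics $(S',T')$ of $\mathbf F(\nu')$ such that, for every $\mathbf p\in\mathcal P_{a,b}$, the laws of $(S,T-Q_\nu)$ and $(S',T'-Q_{\nu'})$ have a coupling under which*

$$S=S',\qquad |(T-Q_\nu)-(T'-Q_{\nu'})|\le\varepsilon_n(1+s_n)/n\tag{2.5}$$

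*with probability at least $1-\varepsilon_n$.*

REMARK 3. Taking $S$ to be a half-width applies Theorem 2 to intervals $T\pm S$. Under the conditions of the central limit theorem in [14], the tolerance in (2.5) is negligible relative to the standard error of Good's estimator. We do not claim that $m=o(\kappa_n)$ is necessary in Theorem 2.

2.2. *A Turing urn and proofs of theorems.* Write $X_i[u]=X_i(N_u)$, and define $\mathbf X[u]$, $\mathbf F[u]$ and $Q[u]$ likewise. Let $U[u]$ be the set of species unseen at time $u$. Put $\nabla g(x)=g(x+1)-g(x)$.

The urn uses Turing's formula for small counts, a smoothed version for intermediate counts, and the counts themselves when they are large. Fix a large $t$ and a number $d$ with $(\log t)^8\le d\le t$. Starting from $x_0=\lceil d^{1/4}\rceil$, define

$$\eta_k=(x_k/d^2)^{1/16},\quad H_k=\lceil\eta_k\sqrt{x_k}\,\rceil,\quad B_k=\sqrt{x_k/\eta_k},\quad x_{k+1}=x_k+H_k,\tag{2.6}$$

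and stop at the first index $k^*$ with $x_{k^*}\ge d^2$. Then $H_k\ge d^{1/64}\to\infty$. Uniformly in $k$, we also have $H_{k+1}/H_k\to1$ and $B_k/x_k\to0$.

Let $\phi_0,\dots,\phi_{k^*}$ satisfy $\phi_k(x_l)=I\{k=l\}$, be linear between the knots, and be constant outside $[x_0,x_{k^*}]$. They sum to one.

For $0<k<k^*$, write $H=H_k$, $B=B_k$ and $V_k=\{x\in\mathbb Z:|x-x_k|\le H\}$. Choose a kernel $K$ on the integers, vanishing outside $[-H,H]$, with

$$\sum_yK(y)y^l=I\{l=0\}\quad(0\le l<35),\qquad|\nabla^jK|\le CH^{-1-j}\quad(0\le j\le2).\tag{2.7}$$

One may take $H^{-1}(1-y^2/H^2)_+^2$ times a polynomial in $y/H$ of degree at most 34. Its coefficients are bounded because the moment matrix converges to a positive definite matrix. For functions on $V_k$, let

$$\|e\|^2=H^{-1}\sum e(x)^2+H\sum\{\nabla e(x)\}^2,\qquad\mathcal G_k=\{g:|g|\le3,\ |\nabla g|\le4/H\},$$

with differences taken inside $V_k$.

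Given a spectrum, number its species arbitrarily, call their counts $X_i$, and give each one of two colours by a fair coin. To treat species $i$, let $(F'_y)$ be the spectrum of the *other* colour, and set

$$\hat f(x)=\sum_yK(y-x)F'_y,\qquad\hat\alpha(x)=B^{-1}\sum_yK(y-x)\{(y+1)F'_{y+1}-yF'_y\}.$$

Let $\hat g_k$ minimize $\|g\hat f-\hat\alpha\|$ over $\mathcal G_k$, with ties broken by a fixed rule. Where $\phi_k(X_i)>0$, define

$$\hat\lambda_{ik}=\begin{cases}(X_i+1)F_{X_i+1}/F_{X_i},&k=0,\\ X_i+B_k\hat g_k(X_i),&0<k<k^*,\\ X_i,&k=k^*.\end{cases}\tag{2.8}$$

The *urn* is a Markov chain on spectra, started from $\mathbf F[t]$ at time $t$. At time $u$ it adds a new singleton at rate $F_1/u$. It raises the count of each species present by one at rate $u^{-1}\sum_k\phi_k(X_i)\hat\lambda_{ik}$, averaged over the colouring. These rates are nonnegative, total at most $3\sum_jjF_j/u$, and do not involve $\mathbf p$.

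We also use a *hybrid urn*. It has the same rates for species already present, but adds a singleton exactly when the genuine sample discovers a new species.

THEOREM 3. *Let $t$ be large, $(\log t)^8\le d\le t$ and $0<h\le t$. For every $\mathbf p$, the total variation distance between the state of the urn at time $t+h$ and $\mathbf F[t+h]$ is at most*

$$C\,\frac ht\Big\{d+\sum_i\min(1,tp_i/d^2)^2\Big\}^{1/2}.\tag{2.9}$$

*If $\mathbf F^\circ$ is the state of the hybrid urn at time $t+h$, the same bound holds between $(\mathbf F^\circ,U[t+h])$ and $(\mathbf F[t+h],U[t+h])$.*

The proof rests on two lemmas. In both, the $X_i$ are independent Poisson variables with means $\lambda_i>0$ and $\sum\lambda_i\le2t$. Their spectrum is $\mathbf F$, their set of zeros is $U$, and $M_r=\sum_i\lambda_iI\{X_i=r\}$.

Let $G=G(\mathbf F,U)$ satisfy $|G|\le1$, and let $D_iG$ be its change when $X_i$ is raised by one. For $r\ge1$, let $D^{(r)}G$ be the common value of $D_iG$ over species with $X_i=r$, or zero if there are none. If $G$ depends only on $\mathbf F$, let $D^{(0)}G$ be its change when a singleton is added.

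LEMMA 1. *For $r\ge1$, and also for $r=0$ if $G$ depends only on $\mathbf F$,*

$$\big|E[\{(r+1)F_{r+1}-M_r\}D^{(r)}G]\big|\le C(r+\log t).$$

LEMMA 2. *For $t$ and $d$ as in Theorem 3, with the expectation including the colours,*

$$\Big|E\sum_i\sum_{k\ge1}\phi_k(X_i)(\hat\lambda_{ik}-\lambda_i)D_iG\Big|\le C\Big\{d+\sum_i\min(1,\lambda_i/d^2)^2\Big\}^{1/2}.$$

Lemma 2 is the main step. The individual errors $\hat\lambda_{ik}-\lambda_i$ are not small, but they nearly cancel because $G$ cannot tell species apart. Symmetry is exploited in related ways for compound decisions in [6] and for permutation mixtures in [7].

PROOF OF THEOREM 3. Let $P_u$ be the law of $\mathbf F[u]$ and $\mathcal L/u$ the generator of the urn. With $\lambda_i=up_i$,

$$u\frac{d}{du}EG=E\sum_i\lambda_iD_iG.\tag{2.10}$$

Apply Lemma 1 with weight $\phi_0(r)$ to each $r<x_1$. These terms total at most $Cx_1(x_1+\log t)\le C\sqrt d$. Lemma 2 covers the remaining terms. Thus, for $t\le u\le2t$,

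$$\|P_u\mathcal L-u\,dP_u/du\|_1\le C\Big\{d+\sum_i\min(1,tp_i/d^2)^2\Big\}^{1/2}.$$

Every transition increases the size $\sum_jjF_j$. On spectra of size at most $M$, the forward equation of the urn is therefore a closed linear system with bounded rates, and its solution operator is a contraction in $\ell^1$. By variation of constants, the $\ell^1$ distance between the two laws on these states is at most $\int_t^{t+h}\|P_u\mathcal L/u-dP_u/du\|_1\,du$. Letting $M\to\infty$ gives (2.9).

For the hybrid urn, use the state $(\mathbf F,U)$ in the same argument. The discovery terms then cancel exactly, so Lemma 1 is needed only for $r\ge1$. □

THEOREM 4. *There is $c_0>0$ with the following property. For large $t$ and each integer $1\le J\le c_0t^{1/3}$, there is a finite family of populations with $2J+1$ species, all but one of probability at most $CJ^2/t$, on which*

$$\delta(\mathcal N_t,\mathcal N_{t+h})\ge c\min(1,h\sqrt J/t),\qquad h\ge1.\tag{2.11}$$

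*On these families the deficiency tends to one if $J\to\infty$ and $h\sqrt J/t\to\infty$.*

To define the family, let $A\ge8$ be an absolute constant, fixed in Lemma 4, and let $\sigma=4AJ$. For $\theta\in\{-1,1\}^J$ put, before reordering,

$$tp_i=\sigma^2+A\sigma i+(-1)^i\theta_{\lceil i/2\rceil}\sigma,\qquad1\le i\le2J.\tag{2.12}$$

For $t\le u\le2t$, the means $\lambda_i=up_i$ lie in $[\sigma^2,4\sigma^2]$. The sum of these $p_i$ does not depend on $\theta$, and is at most $1/2$ for small $c_0$. One further species takes the remaining probability.

The count of that species can be simulated without knowing $\theta$. It can also be removed by deleting the largest count, with error probability at most $e^{-ct}$. This is negligible in (2.11), so we work with the spectrum of the $2J$ species in (2.12). Here $F_0$ denotes the number of them unseen.

Give $\theta$ the uniform prior $\Pi$, and let $E$ refer to the joint law at time $u$. Let $L(\theta,\mathbf F)$ be the ratio of the probability of $\mathbf F$ given $\theta$ to its marginal probability. The function $L$ does not depend on $u$, since $\sum_{i\le 2J}p_i$ does not depend on $\theta$. Put $\iota_u=\log L(\theta,\mathbf F[u])$. For $r\ge0$ with $F_r>0$, put

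$$\mu_r=E(M_r\mid\theta,\mathbf F),\qquad\bar\mu_r=E(M_r\mid\mathbf F),\qquad\varrho_r=\mu_r/\bar\mu_r.$$

LEMMA 3. *For $t\le u\le2t$, $\operatorname{Var}(\iota_u)\le CJ$.*

LEMMA 4. *Let $Z=\sum_r\bar\mu_r\min(|\varrho_r-1|,1/2)^2$. There are absolute constants $A$ and $c_1>0$ such that, for $t\le u\le2t$ and every event $\Omega$ with $P(\Omega)\ge1-c_1$,*

$$E(ZI_\Omega)\ge c_1J,\qquad E\sum_r\bar\mu_r(\varrho_r-1)^2\le8J.$$

PROOF OF THEOREM 4. We use level sets of the information density, as in the channel coding converse of Verdú and Han [13]. Let $E^0_u$ denote expectation when $\theta$ and $\mathbf F[u]$ are independent with their marginal laws.

*Step 1: a decision problem.* For $\gamma>0$ and a spectrum $y$, let $\Theta_y=\{\theta:L(\theta,y)>\gamma\}$, taken to be empty if $y$ is impossible. Then $\Pi(\Theta_y)\le1/\gamma$. The gain $I\{\theta\in\Theta_y\}-\gamma\Pi(\Theta_y)$ therefore lies in $[-1,1]$.

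If $y=\mathbf F[t+h]$, the expected gain is $E^0_{t+h}(L-\gamma)_+$. If $y$ is a randomization of $\mathbf F[t]$, it is $E^0_t[(L-\gamma)I\{\theta\in\Theta_y\}]\le E^0_t(L-\gamma)_+$. Hence the deficiency $\delta$ satisfies

$$E^0_{t+h}(L-\gamma)_+-E^0_t(L-\gamma)_+\le2\delta.\tag{2.13}$$

*Step 2: growth of information.* Let $y$ arise from a spectrum $x$ by raising a count from $r$ to $r+1$. The recursion for Poisson probabilities gives

$$E(M_rI\{\mathbf F=x\}\mid\theta)=(r+1)y_{r+1}P(\mathbf F=y\mid\theta).$$

Dividing by the average over $\theta$ yields $L(\theta,y)=\varrho_rL(\theta,x)$. Also $\sum_r\mu_r=\sum_r\bar\mu_r=\sum_i\lambda_i$, and $L\le2^J$. By (2.10), for differentiable $\psi$ bounded on $(0,2^J]$,

$$u\frac d{du}E^0_u\psi(L)=E^0_u\sum_r\bar\mu_r\{\psi(\varrho_rL)-\psi(L)-\psi'(L)L(\varrho_r-1)\}.\tag{2.14}$$

For $\psi(z)=z\log z$, the expression in braces lies between $cL\min(|\varrho_r-1|,1/2)^2$ and $L(\varrho_r-1)^2$. Lemma 4 gives

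$$cJh/t\le E\iota_{t+h}-E\iota_t\le8Jh/t,\qquad h\le t.\tag{2.15}$$

*Step 3: localization.* The deficiency increases with $h$, so for (2.11) we may assume $h\le t/\sqrt J$. By (2.15) and Lemma 3, we can take $w=C\sqrt J$ so that $\Omega_u=\{|\iota_u-E\iota_t|\le w\}$ has probability at least $1-c_1$ for all $u\in[t,t+h]$. Let

$$\psi(z)=\int_{|v-E\iota_t|\le w+1}(z-e^v)_+\,dv.$$

This function is convex. On $\Omega_u$ it satisfies $\psi''(z)=1/z$ for $L/2\le z\le3L/2$. The right side of (2.14) is therefore at least $cE(ZI_{\Omega_u})\ge cJ$. Integrating in $u$, and integrating (2.13) in $v=\log\gamma$, gives $cJh/t\le4(w+1)\delta$. This is (2.11).

For the last assertion assume $h\le t$, and take $\log\gamma=(E\iota_t+E\iota_{t+h})/2$. By (2.15) and Lemma 3, $P(\theta\in\Theta_y)\to1$ for $y=\mathbf F[t+h]$. For any randomization $y$ of $\mathbf F[t]$,

$$P(\theta\in\Theta_y)\le P(\iota_t>\log\gamma-\sqrt J)+e^{-\sqrt J}\to0.\qquad\square$$

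PROOF OF THEOREM 1 AND COROLLARY 1. Take $d=t^{1/(b+2)}$. On $\mathcal P_{a,b}$,

$$\sum_i\min(1,tp_i/d^2)^2\le\sum_i\min\{1,a(d/i)^b\}^2\le Cd.$$

Since $\kappa_t=t/\sqrt d$, Theorem 3 gives the upper bound in (2.4). For $J=\lfloor cd\rfloor$ with $c$ small, $CJ^2/t\le(2J+1)^{-b}$, so the family in Theorem 4 lies in $\mathcal P_{a,b}$. This gives the lower bound, and convergence to one when $h/\kappa_t\to\infty$.

Subsampling shows that $\delta(\mathcal M_n,\mathcal N_u)\le P(N_u>n)$ and $\delta(\mathcal N_u,\mathcal M_n)\le P(N_u<n)$. Let $\ell=3\sqrt{n\log n}$. For $3\ell\le m\le n$, Chernoff's bound and the triangle inequality give

$$\delta(\mathcal N_{n+\ell},\mathcal N_{n+m-\ell})-\frac2n\le\delta(\mathcal M_n,\mathcal M_{n+m})\le\delta(\mathcal N_{n-\ell},\mathcal N_{n+m+\ell})+\frac2n.$$

Together with monotonicity in $m$, this proves the remaining assertions of the theorem. In the same way, each deficiency in the corollary is at most $\delta(\mathcal N_{n-\ell},\mathcal N_{n+\ell})+1/n$. □

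PROOF OF THEOREM 2. Put $t=n-n^{2/3}$, $t'=n+m+n^{2/3}$ and $\epsilon=t'/t-1=o(\kappa_n/n)$. Write $\nu=N_\tau$ and $\nu'=N_{\tau'}$, where each time is either $n$ or the time of the $n$th or $(n+m)$th arrival. Both times lie in $[t,t']$ with probability tending to one. The statistics below are set to zero when the time they use does not.

Write $Y\simeq Y'$ if $n(Y-Y')/(1+s_n)\to0$ in probability, uniformly in $\mathbf p$, $S$ and $T$.

*Step 1: the drift of the coverage.* The Good–Toulmin [5] extrapolation

$$\tilde Q(u)=t^{-1}\sum_{j\ge1}j(1-u/t)^{j-1}F_j[t]$$

has the same mean $q(u)=\sum_ip_ie^{-up_i}$ as $Q[u]$. Let $e(u)=\tilde Q(u)-Q[u]$, $\lambda_i=tp_i$ and $v=1+tq(t)$. Splitting the sums at $\lambda_i=4\log t$ gives

$$\sum_i\lambda_i^{j+1}e^{-(1-\epsilon)\lambda_i}\le Cv\log^jt\quad(j=1,2),\qquad 1+tq(u)\ge cv\quad(t\le u\le t').$$

In particular $v\le C(1+s_n^2)$. Since $\operatorname{Var}F_j[t]\le EF_j[t]$, the Cauchy–Schwarz inequality gives

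$$\sum_{j\ge2}j\epsilon^{j-1}(\operatorname{Var}F_j[t])^{1/2}\le C\epsilon(v\log t)^{1/2}.\tag{2.16}$$

Next, $t(Q[t]-Q[u])=\sum_i\lambda_iI\{t<T_i\le u\}$, where the discovery times $T_i$ are independent. Symmetrize, and apply Doob's inequality in the order of the $T_i$; compare Lemma 2 of [14]. The expected supremum of the centered sum is at most $4(\epsilon\sum_i\lambda_i^3e^{-\lambda_i})^{1/2}$. Combining this with (2.16),

$$E\sup_{t\le u\le t'}t|e(u)-e(t)|\le C\sqrt{\epsilon v}\,\log t=o(1+s_n).\tag{2.17}$$

*Step 2: simulating the discoveries.* Given $\mathbf X[t]$, genuine discoveries have intensity $Q[u-]$. Simulate instead a Poisson process of intensity $\hat q(u)=\tilde Q(u)_++1/t$.

By Step 1, the variances of $tQ[u]$ and $t\tilde Q(u)$ are at most $Cv\log t$. Comparing $\sqrt{1+tQ[u]}$ and $\sqrt{t\hat q(u)}$ with $\sqrt{1+tq(u)}$ gives

$$E\big(\sqrt{Q[u]}-\sqrt{\hat q(u)}\big)^2\le Ct^{-1}\log t.$$

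For $x/y\le t$ we have $x\log(x/y)-x+y\le C(\sqrt x-\sqrt y)^2\log t$. By the likelihood formula for point processes, the mean conditional Kullback–Leibler divergence of the genuine discovery times from the simulated ones is at most

$$E\int_t^{t'}\{Q\log(Q/\hat q)-Q+\hat q\}\,du\le C\epsilon\log^2t\to0.$$

Run the hybrid urn, with $d=t^{1/(b+2)}$, on the simulated times. Its final state $\hat{\mathbf F}$ is a randomization of $\mathbf F[t]$. By Pinsker's inequality, the two sets of times can be coupled, given $\mathbf X[t]$, to agree with probability $1-o(1)$. Under this coupling, Theorem 3 shows that

$$(\hat{\mathbf F},Q[t'])\ \text{and}\ (\mathbf F[t'],Q[t'])\ \text{are within }o(1)\text{ in total variation.}\tag{2.18}$$

*Step 3: transfer.* Let $\Psi=T+\tilde Q(t')-\tilde Q(\tau)$. By (2.17), $T-Q_\nu\simeq\Psi-Q[t']$. Given $\mathbf X[t']$, the arrival times are independent and uniform. The conditional law of $(S,\Psi)$ is thus a randomization of $\mathbf F[t']$ that does not involve $\mathbf p$. Apply this randomization to $\hat{\mathbf F}$, call the result $(S',\Psi')$, and set

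$$T'=\Psi'-\tilde Q(t')+\tilde Q(\tau').$$

These are randomized statistics of $\mathbf F(\nu')$, because $(\mathbf F[t],\tau')$ can be generated from that spectrum by attaching arrival times. By (2.17),

$$T'-Q_{\nu'}\simeq\Psi'-\tilde Q(t')+e(t).$$

The joint law of $S'$ and the right side involves only $\mathbf X[t]$ and the simulation. We may therefore evaluate it under the coupling of Step 2. There the right side is $\simeq\Psi'-Q[t']$, again by (2.17). By (2.18), $(S',\Psi'-Q[t'])$ is within $o(1)$ of $(S,\Psi-Q[t'])$ in total variation. Composing these couplings gives (2.5). □

**3. Examples.** The examples show how the threshold depends on the tail of the population, the number of species and the absence of labels.

EXAMPLE 1 (*Pareto envelopes*). The populations $p_i\propto(i+1)^{-b}$, $b>1$, considered in [14] belong to $\mathcal P_{a,b}$ for suitable $a$. For $b=2$ the threshold of this class is $n^{7/8}$. The exponent rises from $5/6$ to one as $b$ rises from one to infinity.

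EXAMPLE 2 (*At most $M$ species*). Let $M\ge3$. Consider the simpler urn that raises each count at rate $X_i/u$ and creates no species. Identity (A.1) below, with $v(x)=x-\lambda_i$, and the proof of Theorem 3 bound its error by $\sqrt{2M}\,h/t$. Combining this with (2.4) and Theorem 4, for large $t$ and $h\ge1$,

$$\delta(\mathcal N_t,\mathcal N_{t+h})\asymp\min\Big\{1,\frac ht\sqrt{\min(M,t^{1/3})}\Big\}.$$

Up to $t^{1/3}$ species, the threshold agrees with the labelled one of [1]. Beyond that point the number of species no longer matters.

EXAMPLE 3 (*Labelled species*). Suppose labels are observed and $\mathbf p$ is not ordered. Let $\mathbf p$ be uniform on a random $M$-subset of $\{1,\dots,M^2\}$, and let $M\to\infty$ with $n$ fixed. A genuine sample of size $n+1$ shows $n+1$ distinct members of the support with probability tending to one. A rule based on $n$ draws names a further member with probability $O(n/M)$. Hence, over all labelled populations, a single additional observation has deficiency one.

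## APPENDIX: PROOFS OF LEMMAS

PROOF OF LEMMA 1. Condition on $S=\{i:X_i\in\{r,r+1\}\}$ and on the counts outside $S$. Then $W=F_{r+1}$ is a sum of independent Bernoulli variables with means $q_i=\lambda_i/(\lambda_i+r+1)$, and $G=g(W)$ for some $|g|\le1$. For $r\ge1$ put $g(|S|+1)=g(|S|)$. In all cases $D^{(r)}G=\nabla g(W)$.

Let $W_i$ be $W$ without its $i$th term. Since $\lambda_i(1-q_i)=(r+1)q_i$, the conditional expectation to be bounded equals

$$(r+1)\sum_{i\in S}q_iE\nabla^2g(W_i).$$

A Bernoulli sum with variance $v$ is unimodal, with largest probability at most $C(1+v)^{-1/2}$. The first difference of its probability function therefore has $\ell^1$ norm at most $C(1+v)^{-1/2}$. Splitting $W_i$ into two independent parts of nearly equal variance gives $|E\nabla^2g(W_i)|\le C/(1+\operatorname{Var}W)$. The displayed expression is thus bounded in absolute value by

$$\frac{C(r+1)\sum_Sq_i}{1+\sum_Sq_i(1-q_i)}\le C\Big(r+1+\max_S\lambda_i\Big).$$

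If $\lambda_i\ge2(r+1+\log t)$, then $P(X_i\le r+1)\le2^{r+1}e^{-\lambda_i/2}\le1/t$. Hence $E\max_S\lambda_i\le2(r+2+\log t)$. □

PROOF OF LEMMA 2. Let $\pi_i$ be the probability function of $X_i$. For a Poisson variable $X$ with mean $\lambda$ and a function $v$ of polynomial growth, put $v^*(x)=xv(x-1)/\lambda-v(x)$. The identity $EXg(X-1)=\lambda Eg(X)$ gives

$$Ev\nabla g=Ev^*g,\qquad Ev^*=0,\qquad E(v^*)^2=E\{v^2/\lambda+(\nabla v)^2\}.\tag{A.1}$$

We will write the quantity in the lemma as $E(GY)$ and bound $EY^2$.

*Step 1: reductions.* Some species with $\lambda_i\ge x_0/2$ is unseen with probability at most $2te^{-x_0/2}$, and $x_0\ge\log^2t$. The sum in the lemma is bounded by $C(t+\sum X_i)$. At a cost of $o(1)$, we may therefore delete these species from the argument $U$ of $G$. Then $G$ is symmetric in their counts.

For $k=k^*$, use (A.1) with $v_i(x)=\phi_{k^*}(x)(x-\lambda_i)$. The slope of $\phi_{k^*}$ is $O(1/d)$ and vanishes beyond $2d^2$, so $E(v_i^*)^2\le C$ when $\lambda_i\ge d^2/2$. The other species contribute $o(1)$ in total, by Chernoff's bound and the inequality

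$$\pi_i(x)\le\lambda_i^2\pi_i(x-2),\qquad x\ge2,\tag{A.2}$$

which absorbs the factor $1/\lambda_i$. The $v_i^*(X_i)$ are independent and centered, so the term $k=k^*$ obeys the asserted bound.

For the other terms it suffices to treat the set $\mathcal I$ of species of one colour. In Steps 3 and 4 we condition on the colours and on the counts outside $\mathcal I$. This fixes all the $\hat g_k$.

*Step 2: one window.* Fix $0<k<k^*$ and drop the index from $H$, $B$, $\eta$ and $\hat g$. Let $W_k=\{x:|x-x_k|\le3H\}$ and $\beta=B/x_k$. By (2.6),

$$H\le2B,\qquad\beta H\le2\sqrt\eta,\qquad B/H\le\eta^{-3/2},\qquad x_k/(BH)\le\eta^{-1/2}.\tag{A.3}$$

Call species $i$ *near* if $|\lambda_i-x_k|\le B$, and *far* otherwise. For near $i$ put $z_i(x)=(\lambda_i-x)/B$ and $w_i=H\pi_i(x_k)$.

For such $i$, $\nabla\pi_i=\chi\pi_i$ with $\chi(x)=\lambda_i/(x+1)-1$. On $W_k$ we have $|\nabla^j\chi|\le C\beta^{j+1}$ for $0\le j\le36$, because $1/x_k\le\beta^2\le1$. By (A.3), the product rule and induction, on $W_k$,

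$$\pi_i\asymp w_i/H,\qquad|\nabla^j\pi_i|+|\nabla^j(z_i\pi_i)|\le C\beta^jw_i/H\quad(j\le36).\tag{A.4}$$

In particular $w_i\le C$.

Let $\mathcal A$ be the set of near species in $\mathcal I$, and put

$$f=\sum_{\mathcal A}\pi_i,\qquad\alpha=\sum_{\mathcal A}z_i\pi_i,\qquad w=\sum_{\mathcal A}w_i.$$

If $\mathcal A$ is empty, the terms involving it are zero. Otherwise $\alpha/f\in\mathcal G_k$. To see this, let $\rho(x)$ be the mean of the $\lambda_i$ under the weights $\pi_i(x)/f(x)$, so that $\alpha/f=(\rho(x)-x)/B$. Then $|\rho-x_k|\le B$. Also $\nabla\rho$ is the weighted variance divided by $\rho$, so $0\le\nabla\rho\le2B^2/x_k$. The constraints of $\mathcal G_k$ follow from (A.3).

Let $R=H\|\hat f-f\|+H\|\hat\alpha-\alpha\|$. We have $\|ge\|\le C\|e\|$ for $g\in\mathcal G_k$. Comparing the minimizer $\hat g$ with $\alpha/f$ gives $H\|\hat gf-\alpha\|\le CR$. By (A.4) the same quantity is at most $Cw$. Thus

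$$H\|\hat gf-\alpha\|\le C\min(R,w).\tag{A.5}$$

*Step 3: exchanging near species.* For $e$ on $V_k$, let $\partial e(x)=(\phi_ke)(x-1)-(\phi_ke)(x)$. This function is supported in $V_k$, sums to zero, and satisfies $\sum(\partial e)^2\le C\|e\|^2/H$. Put $\xi_i=\partial\{(\hat g-z_i)\pi_i\}$ and $\xi=\sum_{\mathcal A}\xi_i$. By (A.4) and (A.5),

$$\sum_x\xi_i(x)^2\le Cw_i^2/H^3,\qquad\sum_x\xi(x)^2\le C\min(R,w)^2/H^3.\tag{A.6}$$

By (A.1), species $i\in\mathcal A$ contributes $B\,E\{G\,\xi_i(X_i)/\pi_i(X_i)\}$.

Let $\omega$ be the uniform law on $V_k$, and put $\zeta_j=1-\omega(X_j)/\pi_j(X_j)$ for $j\in\mathcal A$. Then $E\zeta_j=0$ and $E\zeta_j^2\le C/w_j$.

For $j\ne i$, integrate the $i$th and $j$th arguments of $G$ against a product of signed measures. By symmetry, $\xi_i\otimes\omega$ and $\omega\otimes\xi_i$ give the same integral. Hence $\xi_i\otimes\pi_j$ gives the same integral as

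$$\pi_i\otimes\xi_i+\xi_i\otimes(\pi_j-\omega)-(\pi_i-\omega)\otimes\xi_i.$$

Multiply by $Bw_j/w$ and sum over $i,j\in\mathcal A$, leaving the terms $j=i$ unchanged. The total contribution of $\mathcal A$ becomes the expectation of $G$ times

$$\sum_{j}Y_{jk}+\sum_{i\ne j}Y_{ijk},$$

where

$$Y_{jk}=\frac{Bw_j}w\,\frac{\xi(X_j)}{\pi_j(X_j)},\qquad Y_{ijk}=\frac{Bw_j}w\Big\{\frac{\xi_i(X_i)}{\pi_i(X_i)}\zeta_j-\frac{\xi_i(X_j)}{\pi_j(X_j)}\zeta_i\Big\}.$$

Each product in braces has second moment at most $Cw_i/(H^2w_j)$. By (A.3), (A.4) and (A.6),

$$\sum_{j\in\mathcal A}EY_{jk}^2\le C\eta^{-3}\frac{\min(R,w)^2}w,\qquad\sum_{i\ne j}EY_{ijk}^2\le C\eta^{-3}.\tag{A.7}$$

*Step 4: far species and orthogonality.* For far $j\in\mathcal I$, put $Y_{jk}=v^*(X_j)$ with $v(x)=\phi_k(x)\{x+B\hat g(x)-\lambda_j\}$. Here $|v|+H|\nabla v|\le C|\lambda_j-x_k|$. By (A.1),

$$EY_{jk}^2\le C(\lambda_j-x_k)^2(\lambda_j^{-1}+H^{-2})P(X_j\in W_k).\tag{A.8}$$

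Let $Y$ be the sum of all the $Y_{jk}$ and $Y_{ijk}$, over all windows. Each term is centered in each of its arguments, so terms belonging to different sets of species are orthogonal. A term vanishes unless one of its arguments lies in $W_k$, and each integer lies in a bounded number of the $W_k$. Therefore

$$EY^2\le C\sum_k\Big(\sum_jEY_{jk}^2+\sum_{i\ne j}EY_{ijk}^2\Big).\tag{A.9}$$

*Step 5: the estimation error.* We now average over the colours and all counts. By (2.7) and (A.3), a species $j\notin\mathcal I$ contributes to $H\hat f$ and $H\hat\alpha$ functions of norm at most $C\eta^{-1/2}I\{X_j\in W_k\}$. Thus $R\le R_1+R_2$, where $R_1$ is $R$ computed from near species only and

$$R_2=C\eta^{-1/2}\sum_{j\text{ far}}I\{X_j\in W_k\}.$$

The two differences in $R_1$ are sums of independent terms, one for each near species. Write $\bar w$ for the sum of $w_j$ over near species of both colours. After multiplication by $H$, the variances of these terms in the Hilbert norm $\|\cdot\|$ total at most $C\bar w/\eta$.

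The mean of the $j$th term is $\frac12\{\sum_yK(y)e(x+y)-e(x)\}$, with $e=\pi_j$ or $e=z_j\pi_j$. By (2.7), (A.4) and Taylor's formula for differences, $H$ times its norm is at most $C(\beta H)^{35}w_j$. Hence

$$ER_1^2\le C(\bar w/\eta+\eta^{35}\bar w^2).$$

Since $Ew=\bar w/2$ and $\operatorname{Var}w\le C\bar w$, we have $\bar wP(w<\bar w/4)\le C$. Moreover,

$$\min(R,w)^2/w\le8R_1^2/\bar w+\bar wI\{w<\bar w/4\}+2R_2.$$

The two bounds in (A.7) therefore have total expectation at most

$$C\Big\{\eta_k^{-4}+\eta_k^{32}\sum_{j\text{ near}}P(X_j\in W_k)+\eta_k^{-7/2}\sum_{j\text{ far}}P(X_j\in W_k)\Big\}.\tag{A.10}$$

*Step 6: summation over windows.* First,

$$\sum_k\eta_k^{-4}\le C\int_0^{2d^2}x^{-1/2}(x/d^2)^{-5/16}\,dx\le Cd.$$

If $\lambda_j\notin[x_k/2,2x_k]$, then (A.2) and Chernoff's bound give $P(X_j\in W_k)\le C\lambda_j^2e^{-cx_0}$. Apart from $\lambda_j^{-1}$, all other factors in (A.8) and (A.10) are bounded by powers of $t$, as is the number of windows. Such pairs $(j,k)$ contribute $o(1)$ in total.

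For the remaining pairs put $y_{jk}=|\lambda_j-x_k|/\sqrt{x_k}$. A far species has $y_{jk}>\eta_k^{-1/2}$. So each remaining pair, near or far, contributes to (A.8) and (A.10) at most

$$C\eta_k^{32}(1+y_{jk})^{71}P(X_j\in W_k).$$

Here $\eta_k^{32}\le4\min(1,\lambda_j/d^2)^2$. On $\{X_j\in W_k\}$ we have $y_{jk}\le C(1+|X_j-\lambda_j|/\sqrt{\lambda_j})$. Standardized Poisson moments are bounded for $\lambda_j\ge1$, and the $W_k$ have bounded overlap. The sum over $k$ is therefore at most $C\min(1,\lambda_j/d^2)^2$.

By (A.9), $EY^2\le C\{d+\sum_j\min(1,\lambda_j/d^2)^2\}$. Since $|E(GY)|\le(EY^2)^{1/2}$, the lemma follows. □

PROOF OF LEMMA 3. Let $\varphi_j$ be the probability function of $Y_j=(X_{2j-1},X_{2j})$ given $\theta_j$, and put

$$S=\sum_\tau\prod_{j=1}^J\varphi_j(X_{\tau(2j-1)},X_{\tau(2j)}),$$

where $\tau$ runs over the permutations of $1,\dots,2J$. Define $\bar S$ in the same way from the marginal laws of the $Y_j$. Then $L=S/\bar S$. We show that $\operatorname{Var}\log S\le CJ$. The proof for $\bar S$ is identical, with no conditioning on $\theta$.

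Let $S_j$ be the analogue of $S$ formed without the $j$th pair, and let $\rho_j=\varphi_j(Y_j)S_j/S\in(0,1]$. The blocks $(\theta_j,Y_j)$ are independent, and $S_j$ does not depend on the $j$th block. The Efron–Stein inequality gives

$$\operatorname{Var}\log S\le\sum_jE\{\log S-\log(S_j/\sigma^2)\}^2=\sum_jE\big[\log\{\sigma^2\varphi_j(Y_j)\}-\log\rho_j\big]^2.\tag{A.11}$$

Let $c_i=(u/t)(\sigma^2+A\sigma i)$. Put $w(x)=\{1+(x-c_{2j})^2/\sigma^2\}^{-1}$ and $W=w(X_{2j-1})w(X_{2j})$. Then $E\log^2W\le C$, and

$$E\frac W{\sigma^2\varphi_j(Y_j)}=\sigma^{-2}\Big\{\sum_{x\ge0}w(x)\Big\}^2\le C.$$

Now list the $2J$ counts in random order. Given the list and $\theta$, the quantity $\rho_j$ is the posterior probability of the ordered pair of positions that $Y_j$ actually occupies. Summing over all possible positions,

$$E(W/\rho_j)=E\sum_{i\ne i'}w(X_i)w(X_{i'})\le C.$$

The last bound uses independence given $\theta$, the inequality $w(X_i)\le2w(\lambda_i)\{1+(X_i-\lambda_i)^2/\sigma^2\}$, and $\sum_iw(\lambda_i)\le C$.

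Thus both $V=\rho_j$ and $V=\sigma^2\varphi_j(Y_j)$ satisfy $0<V\le C$ and $E(W/V)\le C$. Since $\log_+(1/V)\le\log_+(W/V)+|\log W|$, it follows that $E\log^2V\le C$. Each term of (A.11) is therefore bounded. □

PROOF OF LEMMA 4. In this proof $C$ does not depend on $A$.

For the upper bound, note that $\bar\mu_r\ge\sigma^2F_r$. Also $\mu_r-\bar\mu_r$ is the difference of two nested conditional expectations of $M_r-rF_r$. By the Cauchy–Schwarz inequality,

$$E\sum_r\frac{(\mu_r-\bar\mu_r)^2}{\bar\mu_r}\le E\sum_r\frac{(M_r-rF_r)^2}{\sigma^2F_r}\le\sum_i\frac{E(\lambda_i-X_i)^2}{\sigma^2}\le8J.$$

For the lower bound, take $c_i$ as above and consider the disjoint intervals $\mathcal C_i=(c_i-A\sigma/2,c_i+A\sigma/2)$. Fourth moments give

$$P(X_i\notin\mathcal C_i\mid\theta)\le CA^{-4},\qquad P(X_j\in\mathcal C_i\mid\theta)\le C(A|i-j|)^{-4}\quad(j\ne i).$$

Let $\mathcal E_i$ be the event that exactly one count lies in $\mathcal C_i$, and call that count $r_i$. Both are determined by $\mathbf F$, and $P(\mathcal E_i^c)\le CA^{-4}$. By Jensen's inequality,

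$$E\big(|\mu_{r_i}-\lambda_i|I_{\mathcal E_i}\big)\le E\sum_{j\ne i}|\lambda_j-\lambda_i|I\{X_j\in\mathcal C_i\}\le C\sigma A^{-3}.$$

The sign of $\lambda_i-c_i$ is determined by one coordinate of $\theta$. Flipping that coordinate changes two Poisson means, each at least $\sigma^2$, by at most $4\sigma$. The Hellinger affinity between the two laws of the labelled counts is thus at least $e^{-4}$. Hence every guess of the sign errs with probability at least an absolute constant $c_2>0$.

On $\mathcal E_i$, guess the sign of $\bar\mu_{r_i}-c_i$. An error implies $|\bar\mu_{r_i}-\lambda_i|\ge\sigma$. Choosing $A$ large, we obtain

$$P\big(\mathcal E_i\cap\{|\mu_{r_i}-\bar\mu_{r_i}|\ge\sigma/2\}\big)\ge c_2-CA^{-3}\ge c_2/2.$$

On this event $\sigma^2\le\bar\mu_{r_i}\le4\sigma^2$, so the term $r=r_i$ of $Z$ is at least $1/16$. The $r_i$ are distinct. If $P(\Omega^c)\le c_2/4$, it follows that $E(ZI_\Omega)\ge c_2J/32$. The constant $c_2/32$ therefore has the required property. □
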